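# A Martingale Proof of the −3/2 Depth Law for Learning Rates, and Where the Law Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Transferring a learning rate to a deeper network requires knowing how the effect of one gradient step grows with depth. Wu et al. (2026) state that the maximal-update learning rate has order $L^{-3/2}$ for CNNs, ResNets, and Transformers of effective depth $L$. We write the update energy as the covariation of two martingales and evaluate it by one Gaussian calculation common to all three architectures. This proves the law for CNNs, with its batch, boundary, and width corrections. It also proves the law for post-norm Transformers of fixed head dimension, with no propagation assumption. The full statement cannot be proved, because its ResNet part is false. For ResNets, the exponent is $-3/2$ exactly when a positive fraction of the units are plain layers, and it is $-1$ when their number is bounded.

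## 1. Introduction

Tuning a large network is expensive, so learning rates are often chosen on a small model and then rescaled. Maximal Update Parametrization ($\mu$P) gives the rescaling in width (Yang et al., 2021). In depth, Jelassi et al. (2023) obtained the rule $L^{-3/2}$ for ReLU MLPs from four coupled moment recursions. Wu et al. (2026) state the same rule for CNNs, ResNets, and Transformers. They split the update energy into two terms, discard one, and take the cubic growth of the other from the sequential case, with separate lemmas for each architecture.

We give a direct argument. Perturb the parameters in two independent Gaussian directions and follow the two tangent vectors through the network. Their suitably weighted inner product is a martingale in depth, and the update energy is the covariance of two such martingales. Each tangent has variance of order $h$ at depth $h$, so a plain layer contributes order $h^2$, and the sum has order $L^3$. A residual block contributes only through the variance that its skip connection does not carry. With depth-scaled branches this gives order $h$, and the sum has order $L^2$.

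**Main contributions.**

- We prove one formula for the update energy (Theorem 1), with no mean-field or weak-dependence assumption.
- We deduce the CNN law in proportional form, with all three corrections (Proposition 1).
- We disprove the ResNet law and find the correct order for every arrangement of plain and residual units (Proposition 2).
- We prove the post-norm Transformer law for unmasked attention with fixed head dimension (Proposition 3). For the pre-norm version of this model, the hypothesis of Wu et al. cannot hold.

**Organization.** Sec. 2 discusses earlier work and Sec. 3 states the results. Secs. 4 and 5 conclude and delimit their scope. Appendices A–D contain the proofs.

## 2. Related Works

**Maximal updates and depth.** The closest works are Jelassi et al. (2023) and Wu et al. (2026), the latter extending Zhang et al. (2025). Both observe that Jacobian overlaps are conserved in conditional expectation, and use this to remove the layers above the observed one. We apply that idea at every layer and sum the orthogonal increments. The graph calculus of Zhang et al. (2026) takes cubic growth as a hypothesis.

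**Residual scaling.** Chizat and Netrapalli (2024) relate feature speed to spectral moments of a tangent kernel. Their results for linear ResNets already indicate the order $L^{-1}$, as do the depthwise parameterizations of Bordelon et al. (2024) and Yang et al. (2024). We do not claim that exponent as new.

**Wide random networks.** Our decoupling step is the Gaussian conditioning of Bolthausen (2014); see Yang (2020) and Collins and Hayase (2021) for related results on Jacobians. Random trace probes go back to Hutchinson (1989), and recursion (2) is that of the neural tangent kernel (Jacot et al., 2018). The ReLU correlation asymptotics (Hayou et al., 2019) and the collapse of tokens (Dong et al., 2021; Noci et al., 2022) are known. We prove the versions needed here.

## 3. Methods

### 3.1 Initialization and architectural conventions

As in the proofs of Wu et al., the activation $\sigma$ is ReLU and the loss is quadratic.

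**Data and loss.** The inputs $x_1,\dots,x_B$ are independent draws from a finite training set. The observed input $x$ is either $x_1$ or a further independent draw. Each input has $N$ positions, and a *site* is an input–position pair. A linear Gaussian stem maps inputs of fixed dimension to $C$ channels. We assume it gives every site positive variance.

The head maps pooled features to $f_b\in\mathbb R^M$ by a matrix $W_\circ$ with independent $\mathcal N(0,1/C)$ entries. The loss is
$$\mathcal L=\frac1{2MB}\sum_b\|f_b-y_b\|^2 .$$
Label coordinates are centered, have variance $\sigma_y^2>0$, and are independent of each other and of everything else.

**Rows and stages.** Split the channels into $n$ groups of fixed size $d$, so that $C=nd$. A *row* $z_j$ lists one group at all sites. We take $d=1$ except for Transformers. Each depth unit consists of one or two *stages*
$$
z_j^t=R_tz_j^{t-1}+\sum_a\sum_{i=1}^nW^{t,a}_{ji}\,\phi_{t,a}(z_i^{t-1}),
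\qquad W^{t,a}_{ji}\sim\mathcal N(0,w_t/n),
\tag{1}
$$
for $t=1,\dots,T$, with independent weights. The index $a$ ranges over a fixed finite set, such as the kernel offsets, and $R_t$ is the skip map.

As $n\to\infty$, a row converges to the process
$$
Z^t=R_tZ^{t-1}+\mathcal N(0,w_t\Xi_t),\qquad
\Xi_t=\sum_a\mathbb E\,\phi_{t,a}(Z^{t-1})\phi_{t,a}(Z^{t-1})^\top ,
$$
where the Gaussian terms are independent and $Z^0$ is a stem row. A LayerNorm after a stage becomes a sitewise scaling, which we absorb into $R_t$ and $\phi_{t,a}$. Appendix A justifies both statements.

### 3.2 The arithmetic-mean criterion and the energy formula

Let $\Delta z^{(\ell)}=-\eta\,(\partial_\theta z^{(\ell)})\nabla_\theta\mathcal L$ be the linearized update of unit $\ell$. Let $S_\ell$ be its expected square, averaged over the coordinates belonging to $x$. The learning rate $\eta_\star$ is defined by
$$\bar S:=\frac1L\sum_{\ell=1}^LS_\ell=1 .$$

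Fix the inputs, and let $D_{t,a}$ be the Jacobian of $\phi_{t,a}$ at $Z^{t-1}$. The tangent covariance starts at $\Theta_0=0$ and satisfies
$$
\Theta_t=\Theta_t^{\rm sk}+\Xi_t+w_t\sum_a\mathbb E\,D_{t,a}\Theta_{t-1}D_{t,a}^\top,
\qquad \Theta_t^{\rm sk}=R_t\Theta_{t-1}R_t^\top .
\tag{2}
$$
Quadratic forms on rows are pulled back by
$$
P_{t-1}=R_t^\top P_tR_t+w_t\sum_aD_{t,a}^\top(\mathbb EP_t)D_{t,a}.
\tag{3}
$$
Start $P_t$ at the last stage $t_\ell$ of unit $\ell$, from $P=(dN)^{-1}\times$ the projection onto the sites of $x$. Define $Q_t$ by the same rule, starting at stage $T$ from
$$
Q=\frac1{dMB^2}\sum_{b,b'}\Omega_{bb'}\Psi_b^\top\Psi_{b'},\qquad
\Omega_{bb'}=\frac1d\,\mathbb E\langle\psi_b,\psi_{b'}\rangle+\sigma_y^2\delta_{bb'} .
$$
Here $\psi_b\in\mathbb R^d$ holds the last row's pooled features for input $b$, and $\Psi_b$ is its Jacobian with respect to that row.

**Theorem 1 (Energy formula).** *For the networks of Secs. 3.3–3.5, at fixed depth,*
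$$
\lim_{n\to\infty}\frac{S_\ell}{\eta^2n}=s_\ell:=\sum_{t\le t_\ell}
\mathbb E\Big[\operatorname{tr}(P_t\Theta_tQ_t\Theta_t)-\operatorname{tr}(P_t\Theta_t^{\rm sk}Q_t\Theta_t^{\rm sk})\Big].
\tag{4}
$$

**Proof.** See Appendix A.

Write $\bar s$ for the average of $s_\ell$ over $\ell$ and the inputs. Then
$$\eta_\infty(L):=\lim_{n\to\infty}\sqrt n\,\eta_\star=\bar s^{-1/2}.$$
Below, $\asymp$ denotes two-sided bounds with constants independent of depth.

For example, in an MLP with one input, $\Theta_h\propto h$ and $\Theta_h^{\rm sk}=0$. Also $Q_h\propto2\sigma'(Z^h)$, while $P_h=2\sigma'(Z^h)$ for $h<\ell$ and $P_\ell=1$. Hence
$$s_\ell\propto\ell^2+2\sum_{h<\ell}h^2=\frac{\ell(2\ell^2+1)}3 .$$

### 3.3 Depthwise scaling for CNNs

**Setup.** Positions form a rectangular grid in one or two dimensions. The kernel has offset set $\mathcal K\ni0$, of size $k$, and stride one. A layer is a stage with
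$$R=0,\qquad w=2/k,\qquad \phi_\Delta(z)_\alpha=\sigma(z_{\alpha+\Delta})\quad(\Delta\in\mathcal K).$$
The head reads the spatial mean of $\sigma(z^L)$. Under zero padding, $\mathrm{bdry}$ is the fraction of positions at which the kernel leaves the grid.

**Proposition 1 (CNNs).** *Let $L\ge2$.*

*(a) With circular padding, $\eta_\infty(L)=\kappa_BL^{-3/2}(1+o(1))$ as $L\to\infty$. Here $\kappa_B=\kappa(1+O(1/B))$ and $0<\kappa<\infty$.*

*(b) Zero padding multiplies $\bar s$ by $1+O_L(\mathrm{bdry})$. The bound is uniform in the grid when the stem variances lie in a fixed compact subset of $(0,\infty)$.*

*(c) With either padding, $\eta_\star=C^{-1/2}\eta_\infty(L)\,(1+O_L(1/C))$.*

**Proof.** See Appendix B, which also shows that the errors in (b) and (c) cannot be uniform in $L$.

### 3.4 Depthwise scaling for residual networks

**Setup.** The network has $m$ plain layers and $K$ blocks $z\mapsto z+W\sigma(z)$, in any order, and $L=m+K$. Layers are dense or circularly padded convolutions. A block is the stage of Sec. 3.3 with $R=I$ and $w=2/(kK)$, the initialization of Wu et al.

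**Proposition 2 (ResNets).**

*(a) Uniformly over the arrangement of the units,*
$$
\eta_\infty(L)^{-2}\asymp L^2+\sum_{h\ \mathrm{plain}}h^2\,\frac{L+1-h}{L}.
$$
*Thus $\eta_\infty\asymp L^{-3/2}$ if and only if $m\asymp L$. For bounded $m$, $\eta_\infty\asymp L^{-1}$.*

*(b) For dense blocks with $m=0$, at every fixed width, $\eta_\star\ge c/L$ with $c>0$ independent of $L$.*

**Proof.** See Appendix C.

The ResNet proposition of Wu et al. therefore fails both at fixed width and in the wide limit. Their argument controls the mean of the tangent overlaps, whereas the energy depends on their fluctuations.

### 3.5 Depthwise scaling for Transformers

**Setup.** Each unit is $z\mapsto\mathrm{LN}(z+F(z))$. The branch $F$ alternates between unmasked softmax attention and a two-layer ReLU network whose hidden width is a fixed integer multiple of $C$. Attention has $n$ heads of fixed dimension $d$; the main experiments of Wu et al. use $d=64$ at both widths.

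Branch weights have variance $2/\text{fan-in}$. LayerNorm has unit gain, zero bias, and regularizer $0<\epsilon<1$. The stem may include independent centered position and class embeddings, Gaussian or truncated Gaussian. The head reads one token or the token mean.

**Proposition 3 (Post-norm Transformers).** *For every fixed number of tokens, $\eta_\infty(L)\asymp L^{-3/2}$.*

**Proof.** See Appendix D.

## 4. Conclusion

Formula (4) explains both the exponent and its exception. Plain and post-norm units renew a fixed fraction of the tangent variance, which gives energy of order $L^3$. Depth-scaled residual blocks carry almost all of it along the skip, which gives order $L^2$.

## 5. Limitations and Future Work

**Scope.** The depth laws take width to infinity first. We do not treat depth proportional to width, which Jelassi et al. allow for MLPs. Proposition 2 concerns the one-layer branch analyzed by Wu et al. Proposition 3 needs none of their propagation assumptions, but it does not cover causal masks or a fixed number of heads of growing dimension.

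**Training.** All results concern the first linearized step. The experiments of Wu et al. measure the rate that minimizes the loss after an epoch, and our counterexample does not address that quantity.

## References

- Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.
- Bordelon, B., Noci, L., Li, M., Hanin, B., Pehlevan, C. (2024). Depthwise hyperparameter transfer in residual networks. *ICLR*.
- Chizat, L., Netrapalli, P. (2024). The feature speed formula. *NeurIPS*. arXiv:2311.18718.
- Cho, Y., Saul, L. (2009). Kernel methods for deep learning. *NeurIPS*.
- Collins, B., Hayase, T. (2021). Asymptotic freeness of layerwise Jacobians caused by invariance of multilayer perceptron. arXiv:2103.13466.
- Davidson, K., Szarek, S. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I.
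- Dong, Y., Cordonnier, J.-B., Loukas, A. (2021). Attention is not all you need. *ICML*.
- Hanin, B., Nica, M. (2020). Finite depth and width corrections to the neural tangent kernel. *ICLR*.
- Hayou, S., Doucet, A., Rousseau, J. (2019). Exact convergence rates of the neural tangent kernel in the large depth limit. arXiv:1905.13654.
- Hutchinson, M. (1989). A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. *Comm. Statist. Simulation Comput.* 18.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel. *NeurIPS*.
- Jelassi, S., Hanin, B., Ji, Z., Reddi, S., Bhojanapalli, S., Kumar, S. (2023). Depth dependence of $\mu$P learning rates in ReLU MLPs. arXiv:2305.07810.
- Noci, L., et al. (2022). Signal propagation in Transformers. arXiv:2206.03126.
- Wu, S., Zhang, H., Ma, X., Bian, S., Zhang, Y., Chen, X., Lin, W. (2026). Hyperparameter transfer laws for non-recurrent multi-path neural networks. arXiv:2602.07494.
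- Yang, G. (2020). Tensor Programs III: Neural matrix laws. arXiv:2009.10685.
- Yang, G., et al. (2021). Tuning large neural networks via zero-shot hyperparameter transfer. *NeurIPS*.
- Yang, G., Yu, D., Zhu, C., Hayou, S. (2024). Tensor Programs VI. *ICLR*.
- Zhang, H., Wu, S., Zhang, Y., Chen, X., Lin, W. (2025). Arithmetic-mean $\mu$P for modern architectures. arXiv:2510.04327.
- Zhang, H., Wu, S., Che, Z., Chen, X., Lin, W., Zhang, Y. (2026). A unified merge calculus for learning-rate scaling on neural computation graphs. arXiv:2612.11518.

## Appendix A. Proof of the Energy Formula

Depth is fixed. For random quantities, $O(\cdot)$ holds in every $L^p$ with $p<\infty$, up to powers of $\log n$ in the Transformer case. A hat means that the actual rows replace $Z$ and averages over rows replace $\mathbb E$.

Given the earlier stages, the rows in (1) are Gaussian, and each $\phi_{t,a}$ grows at most linearly. Rows therefore have bounded moments, and their maximum is at most a power of $\log n$. The derivatives of $\phi_{t,a}$ are bounded, or polynomially bounded for attention. A standard Gaussian $n\times n$ matrix has norm above $2\sqrt n+r$ with probability at most $e^{-r^2/2}$ (Davidson and Szarek, 2001). By the chain rule,
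$$J_t:=n^{-1/2}\partial_\theta z^t$$
has operator norm $O(1)$.

Call a matrix *negligible* if it has bounded rank and norm $O(1)$. In a fixed product of matrices of norm $O(1)$, negligible changes to the factors change the trace by $O(1)$.

**Step 1: the energy is a trace.** Let $r_b=f_b-y_b$, and let $\Pi$ project onto the span of the $B$ pooled feature vectors. Given the body of the network, $W_\circ\Pi^\perp$ is centered and independent of $(W_\circ\Pi,r)$, and $\|W_\circ\Pi\|=O(C^{-1/2})$. Averaging over the head and labels gives
$$\mathbb E\,W_\circ^\top r_br_{b'}^\top W_\circ=\frac MC\big(\hat\Omega_{bb'}I+\text{negligible}\big).$$
Since $\Delta z^{(\ell)}=-\eta nJ_{t_\ell}J_T^\top\nabla_{z^T}\mathcal L$, it follows that
$$
S_\ell/\eta^2=\mathbb E\operatorname{tr}\big(J_{t_\ell}^\top\mathbf PJ_{t_\ell}\,J_T^\top\mathbf QJ_T\big)+O(1).
\tag{5}
$$
Here $\mathbf P$ and $\mathbf Q$ are block diagonal, with row blocks $P$ and $\hat Q_j$.

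The stem and LayerNorm parameters contribute $O(1/n)$ in norm to $J_{t_\ell}J_T^\top$, so we may drop them from (5). At a token $z$ with normalizing denominator $s\ge\sqrt\epsilon$, the LayerNorm Jacobian is
$$s^{-1}\big(I-C^{-1}\mathbf 1\mathbf 1^\top-C^{-1}\mathrm{LN}(z)\mathrm{LN}(z)^\top\big).$$
Replacing it by $s^{-1}I$ is a negligible change.

**Step 2: decoupling.** Let $\Pi_t$ project $\mathbb R^n$ onto the span of the columns of the arrays $(\phi_{t,a}(z_i^{t-1}))_{i\le n}$. Its rank is bounded, and the forward pass uses only $W^{t,a}\Pi_t$. With independent copies $W'^{\,t,a}$, put
$$\tilde W^{t,a}=W^{t,a}\Pi_t^\perp+W'^{\,t,a}\Pi_t .$$
Given the earlier stages, $\tilde W^{t,a}$ has the original Gaussian law and is independent of $W^{t,a}\Pi_t$. By induction, the matrices $\tilde W$ are independent of each other and of the $\sigma$-field $\mathcal G$ of the forward pass.

Each $\tilde W-W$ is negligible. In (5) we may therefore replace $J_t$ by the matrix $\tilde J_t$ obtained by using $\tilde W$ in the chain rule, with all forward values unchanged.

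**Step 3: the martingales.** Condition on $\mathcal G$. Let $\xi,\xi'$ be independent standard Gaussian vectors in parameter space, and set
$$u^t=\tilde J_t\xi,\qquad v^t=\tilde J_t\xi' .$$
Let $\mathcal F_t$ reveal $\tilde W,\xi,\xi'$ through stage $t$. Given $\mathcal F_{t-1}$, the pairs $(u_j^t,v_j^t)$ are independent Gaussians with means $\bar u_j=R_tu_j^{t-1}$ and $\bar v_j=R_tv_j^{t-1}$. Their common cross-covariance is
$$V^{uv}=\frac{w_t}n\sum_{a,i}\hat D_{t,a,i}\,u_i^{t-1}(v_i^{t-1})^\top\hat D_{t,a,i}^\top .$$
The covariances $V^{uu}$ and $V^{vv}$ are the analogous sums plus $\hat\Xi_t$. Consequently, given only $\mathcal G$, the vectors $u_j^t$ and $v_j^t$ are uncorrelated and each has covariance $\hat\Theta_t$.

Rule (3) says exactly that
$$X_t=\sum_j(u_j^t)^\top\hat P_{t,j}v_j^t,\qquad Y_t=\sum_j(u_j^t)^\top\hat Q_{t,j}v_j^t$$
are martingales. They start at zero. For symmetric matrices $F$ and $F'$ we have $\mathbb E(\xi^\top F\xi')(\xi^\top F'\xi')=\operatorname{tr}FF'$. Thus the decoupled trace in (5) has mean
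$$\mathbb E X_{t_\ell}Y_T=\sum_{t\le t_\ell}\mathbb E\operatorname{Cov}(X_t,Y_t\mid\mathcal F_{t-1}).$$
By Wick's formula, one row contributes the following to this covariance, with indices omitted:
$$
\begin{aligned}
&\operatorname{tr}(PV^{vv}QV^{uu})+\bar u^\top PV^{vv}Q\bar u+\bar v^\top PV^{uu}Q\bar v\\
&\qquad+\operatorname{tr}(PV^{uv}QV^{uv})+\bar v^\top(PV^{uv}Q+QV^{uv}P)\bar u .
\end{aligned}
\tag{6}
$$

The average of (6) over rows is a finite sum of products of two *quadratic averages*. By this we mean expressions $c+n^{-1}\sum_j\omega_j(u_j,v_j)$, where the $\omega_j$ are quadratic forms and all coefficients are $\mathcal G$-measurable and $O(1)$.

A quadratic average has variance $O(1/n)$, by induction on its stage. Indeed, its conditional mean given the preceding stage is again a quadratic average. Its expected conditional variance is $O(1/n)$, because the rows are conditionally independent and have fourth moments $O(1)$.

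By Cauchy–Schwarz, each factor may be replaced by its mean at a cost $O(1/n)$. This replaces $V^{uv}$ by $0$, both $V^{uu}$ and $V^{vv}$ by $\hat\Theta_t-\hat\Theta_t^{\rm sk}$, and both $\bar u\bar u^\top$ and $\bar v\bar v^\top$ by $\hat\Theta_t^{\rm sk}$. Expression (6) becomes the summand of (4), so
$$
S_\ell/(\eta^2n)=\mathbb E\hat s_\ell+O(1/n).
\tag{7}
$$

**Step 4: the wide limit.** In law, stage (1) adds $(w_t\hat\Xi_t)^{1/2}\zeta_j^t$ to $R_tz_j^{t-1}$, with independent standard Gaussians $\zeta_j^t$. Build independent copies $Z_j$ of $Z$ from the same Gaussians and stem rows.

Suppose $z_1-Z_1\to0$ in every $L^p$ through stage $t$. Let $F$ be a polynomially bounded function of these stages that is almost surely continuous at $Z$. Exchangeability and the law of large numbers give
$$n^{-1}\sum_jF(z_j)\to\mathbb EF(Z)\quad\text{in every }L^p.$$
In particular $\hat\Xi_{t+1}\to\Xi_{t+1}$, which continues the induction. In the same way, LayerNorm means tend to zero and its denominators tend to constants.

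ReLU gates are admissible factors of $F$, because their arguments have positive variance. Since $\hat s_\ell$ is a polynomial in such averages and in the LayerNorm scalings, $\mathbb E\hat s_\ell\to s_\ell$. ∎

## Appendix B. Proof of the Scaling Law for CNNs

Let $\Sigma_h=\operatorname{Cov}Z^h$, and let $\theta_h(\alpha,\beta)$ be the angle between $Z^h_\alpha$ and $Z^h_\beta$ in $L^2$. Put
$$r_h(\alpha,\beta)=\sqrt{\Sigma_h(\alpha,\alpha)\Sigma_h(\beta,\beta)},\qquad g(\theta)=\frac{\sin\theta-\theta\cos\theta}\pi .$$
The Gaussian ReLU formulas (Cho and Saul, 2009) read, entrywise,
$$
\begin{aligned}
H_h&:=2\,\mathbb E\,\sigma(Z^h)\sigma(Z^h)^\top=\Sigma_h+r_h\,g(\theta_h),\\
G_h&:=2\,\mathbb E\,\sigma'(Z^h)\sigma'(Z^h)^\top=1-\theta_h/\pi .
\end{aligned}
\tag{8}
$$
Write $(\mathcal AX)(\alpha,\beta)=k^{-1}\sum_\Delta X(\alpha+\Delta,\beta+\Delta)$, and let $\circ$ be the entrywise product. Then
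$$\Sigma_{h+1}=\mathcal AH_h,\qquad\Theta_{h+1}=\tfrac k2\Sigma_{h+1}+\mathcal A(G_h\circ\Theta_h).$$
In particular, $\theta_h\le\pi/2$ for $h\ge1$.

With $\Gamma_h=\operatorname{diag}\sigma'(Z^h)$, rule (3) gives
$$Q_h=2\Gamma_hU_h\Gamma_h,\qquad U_{h-1}=\mathcal A^*(G_h\circ U_h),$$
where $U_L$ equals $\Omega_{bb'}/(2MB^2N^2)$ on the block $(b,b')$. Under circular padding, also $P_h=2\Gamma_hP\Gamma_h$ for $h<\ell$.

### B.1 Circular padding and the batch correction

Partition the pairs of sites into orbits under simultaneous shifts by the group generated by $\mathcal K$. On each orbit, $\mathcal A$ is an irreducible lazy random walk with uniform stationary law. Hence $\Sigma_h(\alpha,\alpha)$ converges exponentially to a number $\varsigma_\alpha^2>0$ that is invariant under these shifts.

**Lemma 1.** *On each orbit, $G_h=1-(\tau+o(1))/h$ for a constant $\tau\in\{0,3\}$.*

*Proof.* By homogeneity of ReLU, rescale the sites so that $\varsigma=1$. Put $e_h=\frac12\mathbb E(Z_\alpha^h-Z_\beta^h)^2$, and let $\bar e_h$ be its orbit mean. Then $e_h$ is $r_h(1-\cos\theta_h)$ plus a nonnegative, exponentially small term, and
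$$e_{h+1}=\mathcal A\big[e_h-r_hg(\theta_h)\big].$$
Since $g'(\theta)=\theta\sin\theta/\pi$, we have $0\le r_hg(\theta_h)\le e_h\theta_h/\pi$, and $g(\theta)\sim\theta^3/(3\pi)$ at zero.

If $\bar e_1=0$, all later angles vanish and $\tau=0$. Otherwise $\bar e_h$ is positive and nonincreasing. Its decrements tend to zero, so $\theta_h\to0$. Therefore $e_{h+i}=(1+o(1))\mathcal A^ie_h$ for each fixed $i$.

Mixing and $e_h\ge0$ give $\mathcal A^ie_h=(1+O(\lambda^i))\bar e_h$ for some $\lambda<1$. Hence $e_h\sim\bar e_h\sim\bar e_{h+1}$. In particular, $\bar e_h$ dominates the exponentially small term, and $\theta_h\sim\omega_h:=\sqrt{2\bar e_h}$. Averaging the recursion gives
$$\omega_{h+1}^2=\omega_h^2-(2+o(1))\frac{\omega_h^3}{3\pi}.$$
So $1/\omega_{h+1}-1/\omega_h\to1/(3\pi)$, and $\theta_h\sim3\pi/h$. ∎

By the lemma, a product of factors $G_i$ over $th\le i<h$, along any path in an orbit, tends uniformly to $t^\tau$. Unrolling the two linear recursions gives, for $0<t<1$,
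$$
\frac{\Theta_h(\alpha,\beta)}h\to\frac{k\,\varsigma_\alpha\varsigma_\beta}{2(1+\tau_{\alpha\beta})},
\qquad
U_{\lfloor tL\rfloor}(\beta,\gamma)\to t^{\tau_{\beta\gamma}}U_\infty(\beta,\gamma).
$$
Here $U_\infty=\lim_LU_L$. It exists and is positive on batch sites because $H_L(\beta,\gamma)\to\varsigma_\beta\varsigma_\gamma$.

For $h<\ell$, the summand of (4) is
$$\sum_{\alpha,\beta,\gamma}P_{\alpha\alpha}\Theta_h(\alpha,\beta)U_h(\beta,\gamma)\Theta_h(\gamma,\alpha)\cdot4\,\mathbb P(Z_\alpha^h,Z_\beta^h,Z_\gamma^h>0).$$
The probability tends to $1/2$, and every summand, including $h=\ell$, is $O(h^2)$. Apply dominated convergence and $\int_0^1(1-t)t^{2+\tau}dt=1/((3+\tau)(4+\tau))$ to obtain
$$
\frac{\bar s}{L^3}\to\kappa_B^{-2}:=\frac{k^2}2\,\mathbb E_{\rm inputs}\sum_{\alpha,\beta,\gamma}
\frac{P_{\alpha\alpha}\,\varsigma_\alpha^2\varsigma_\beta\varsigma_\gamma\,U_\infty(\beta,\gamma)}
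{(1+\tau_{\alpha\beta})(1+\tau_{\alpha\gamma})(3+\tau_{\beta\gamma})(4+\tau_{\beta\gamma})}.
$$
This is an average over $(b,b')$ of positive, bounded terms. For all but $O(B)$ pairs, the inputs $x,x_b,x_{b'}$ are independent and the term has one fixed value. This proves (a).

### B.2 The boundary correction

With either padding, $P_h$ is diagonal. So $\bar s$ is an average over triples of sites of quantities of size $O_L(1)$. Apart from a factor $\Omega_{bb'}$, each quantity depends only on positions within $2L$ kernel steps of the triple. The factor $\Omega_{bb'}$ is itself such a local average over pairs.

On a rectangle, a fraction $O(L\cdot\mathrm{bdry})$ of positions lie this close to the boundary. Changing the padding therefore changes $\bar s$ by $O_L(\mathrm{bdry})$.

The circular value is bounded below uniformly in the grid by its term $h=\ell=L$. Indeed, $G_L\ge1/2$ and $\Theta_L\ge\frac k2\Sigma_L$ entrywise. By (8), all entries of $\Sigma_L$ and $H_L$ are at least $\min_\alpha\Sigma_0(\alpha,\alpha)/\pi$. This proves (b).

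### B.3 The width correction

By (7), it suffices to show that $\mathbb E\hat s_\ell=s_\ell+O(1/n)$. Let $\hat m_h$ list the channel averages, at layer $h$, of $\sigma(z_\alpha)\sigma(z_\beta)$ and $\sigma'(z_\alpha)\sigma'(z_\beta)\sigma'(z_\gamma)$. Let $m_h$ be its limit. Then $\hat s_\ell$ is a polynomial in the $\hat m_h$.

Given layer $h-1$, the channels are i.i.d. Gaussian with a covariance $\hat\Sigma_h$ that is linear in $\hat m_{h-1}$. Thus $\hat m_h$ equals $F(\hat\Sigma_h)$ plus a centered $O(n^{-1/2})$ error, where $F$ is given by (8) and the orthant formula
$$\mathbb P(Z_\alpha,Z_\beta,Z_\gamma>0)=\frac12-\frac{\theta_{\alpha\beta}+\theta_{\beta\gamma}+\theta_{\alpha\gamma}}{4\pi}.$$
The function $F$ grows at most linearly. For $h\ge1$, only a zero angle can prevent smoothness at $\Sigma_h$.

A zero angle means $Z_\alpha^h=cZ_\beta^h$ with $c>0$. This forces $\sigma(Z^{h-1}_{\alpha+\Delta})=c\,\sigma(Z^{h-1}_{\beta+\Delta})$ for every $\Delta$. By the symmetry $Z\mapsto-Z$, the same relation holds without $\sigma$. The proportionality thus descends to the stem, and so holds at every width. Such angles are constant and do not affect smoothness.

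Taylor's formula now shows, by induction from $\hat\Sigma_0=\Sigma_0$, that $\hat m_h-m_h$ is $O(n^{-1/2})$ and has mean $O(1/n)$. Expanding the polynomial proves (c). ∎

**Remark (the errors must depend on $L$).** On a fixed zero-padded grid with $k>1$, the operator $\mathcal A$ has spectral radius below some $\lambda<1$. Then $\Theta_h=O(h\lambda^h)$ and $Q_h=O(\lambda^{L-h})$, so $\bar s$ decays exponentially.

For an MLP of fixed width with one input, $(\partial_\theta z^L)(\partial_\theta z^L)^\top\succeq\|\sigma(z^{L-1})\|^2I$. The label noise then gives
$$S_L\ge c\eta^2\,\mathbb E\|\sigma(z^{L-1})\|^4=c'\eta^2(1+5/n)^L .$$
The last equality holds because $2\sigma(\zeta)^2$ has mean $1$ and variance $5$ for a standard Gaussian $\zeta$; compare Hanin and Nica (2020).

## Appendix C. Proof of the Corrected Law for ResNets

**Part (a).** Let $\delta_h=1$ for a plain layer and $\delta_h=1/K$ for a block. In the notation of Appendix B,
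$$V_h:=\Theta_h-\Theta_h^{\rm sk}=\tfrac k2\mathcal AH_{h-1}+\delta_h\mathcal A(G_{h-1}\circ\Theta_{h-1}).$$
The summand of (4) equals
$$\mathbb E\operatorname{tr}(P_hV_hQ_h\Theta_h)+\mathbb E\operatorname{tr}(P_h\Theta_h^{\rm sk}Q_hV_h).$$
All these matrices are positive semidefinite and entrywise nonnegative.

On diagonal entries, the linear part of each forward or mean backward recursion is an average multiplied by $1$ or $1+1/K$. The product of the multipliers lies in $[1,e]$. Hence
$$\Sigma_h(\alpha,\alpha)\asymp1,\qquad\Theta_h(\alpha,\alpha)\asymp h,\qquad V_h(\alpha,\alpha)\asymp1+\delta_hh,$$
and $\mathbb EP_h$ and $\mathbb EQ_h$ are bounded.

The entries $P_h(\alpha,\alpha)$ and $Q_h(\alpha,\alpha)$ are nonnegative combinations of $1$ and the gates $\sigma'(Z_\alpha^i)$. Each is therefore at most twice its mean, and the summand is $O(h+\delta_hh^2)$.

For the lower bound, restrict to the event $x=x_1$, which has positive probability, and identify the sites of these two inputs. At such a site both means are bounded below. The gates are nonnegatively correlated, since $\operatorname{Cov}(Z_\alpha^i,Z_\alpha^{i'})\ge0$. Thus $\mathbb E[P_h(\alpha,\alpha)Q_h(\alpha,\alpha)]\ge c$, and one diagonal term gives the matching bound. Therefore
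$$\bar s\asymp\sum_{h=1}^L\frac{L+1-h}L\,(h+\delta_hh^2).$$

The terms $h$ contribute order $L^2$, and the $K$ residual terms $h^2/K$ contribute at most $L^2$. This proves the formula. Its sum over plain layers is at most $mL^2$. If $m\asymp L$, a positive fraction of the plain layers lie at distance at least $m/4$ from both ends, so the sum has order $L^3$.

**Part (b).** This part does not use Theorem 1. Fix the width and an even integer $p$. If $\|a\|\le\|v\|$ and $W$ is a branch matrix, then
$$\mathbb E\|v+Wa\|^p\le(1+c_p/K)\|v\|^p .$$
Indeed, the term linear in $W$ has mean zero, and every higher term has mean $O(1/K)\|v\|^p$.

Apply this block by block to $(v,a)=(z,\sigma(z))$. Then apply it to $(\partial_\mu z,\sigma'(z)\circ\partial_\mu z)$ for each scalar weight $\mu$, noting that a tangent created in block $h$ starts with norm at most $\|z^{h-1}\|$. All moments of $z^\ell$ and $\partial_\mu z^\ell$ are thus bounded uniformly in $K$.

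By Hölder's inequality, each of the $O(K)$ terms in
$$\Delta z^\ell=-\eta\sum_\mu\partial_\mu z^\ell\,\partial_\mu\mathcal L$$
has $L^2$ norm $O(\eta)$. So $\bar S=O(\eta^2K^2)$, which gives $\eta_\star\ge c/K$. ∎

If $K^{-1/2}$ is instead a multiplier in the forward pass, each branch derivative gains that factor. The same proof gives $\eta_\star\ge c$, so this reading does not restore the exponent $-3/2$.

## Appendix D. Proof of the Scaling Law for Transformers

Each unit has two stages. The first keeps the residual stream and appends either queries, keys, and values, or hidden pre-activations. The second adds the branch output, discards the appended coordinates, and normalizes. The index $a$ in (1) is a pair of channel indices within rows.

Consider first one input, and index the units by $h$. Stream matrices have the form $I_d\otimes X$, and we omit $I_d$. Below, $\lambda<1$ may change from line to line.

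### D.1 Tokens align exponentially

Before normalization, a unit maps the stream covariance $\Sigma$ to $\Sigma'=\Sigma+\gamma H$. For a feedforward unit, $\gamma=2$ and $H$ is given by (8). For attention, $\gamma=4$ and $H=\mathbb E A\Sigma A^\top$, since the attention matrix $A$ is independent of the values in the limit process.

Let
$$\mu=\max_\alpha\Sigma_{\alpha\alpha},\qquad\nu=\min_pp^\top\Sigma p,$$
where $p$ ranges over probability vectors. For both kinds of unit, $H_{\alpha\alpha}\le\mu$ and $p^\top Hp\ge\nu$. After one feedforward unit, $\nu>0$, because its $H$ is entrywise nonnegative with positive diagonal.

For attention, $H_{\alpha\alpha}$ is a weighted mean of the entries of $\Sigma$. The logits have bounded variance, so every weight is at least some $c>0$. The smallest entry of $\Sigma$ is at most $\nu$, and hence
$$H_{\alpha\alpha}\le\mu-c(\mu-\nu).$$

LayerNorm sends $\mu'$ to $\mu'/(\mu'+\epsilon)$, and sends $\nu'$ to at least $\nu'/(\mu'+\epsilon)$. Thus $\mu/\nu-1$ never increases, and it contracts by a fixed factor at every attention unit. Also, $\mu'\ge\mu$ gives $\min(\mu_0,1-\epsilon)\le\mu_h\le1$ for $h\ge1$. Taking $p$ uniform on $\{\alpha,\beta\}$ shows that $\Sigma_{\alpha\beta}\ge2\nu-\mu$. Therefore
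$$\Sigma_h=\mu_h\mathbf 1\mathbf 1^\top+O(\lambda^h),\qquad\mu_h\asymp1 .$$

### D.2 Depthwise scaling

Over one unit, (2) takes the form $\Theta_h=\mathcal T_h\Theta_{h-1}+F_h$, with $\mathcal T_h$ linear. Its coefficients are Hölder continuous in $\Sigma_{h-1}$. For ReLU this follows from (8). For attention, the integrands are smooth with polynomially bounded derivatives, so their means are locally Lipschitz in $\Sigma_{h-1}^{1/2}$.

Up to $O(\lambda^h)$, we may therefore evaluate the coefficients when all tokens coincide. In that case the gates agree across tokens, attention is uniform, and derivatives with respect to queries and keys vanish. This gives
$$
\mathcal T_hX=\frac{\mu_h}{\mu_{h-1}}\cdot\frac{X+\gamma EXE^\top}{1+\gamma}+O(\lambda^h)\|X\|,
\qquad F_h=b_h\mathbf 1\mathbf 1^\top+O(\lambda^h).
$$
Here $b_h\asymp1$, with $E=I$ for a feedforward unit and $E=\mathbf 1\mathbf 1^\top/N$ for attention.

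The map $X\mapsto(X+\gamma EXE^\top)/(1+\gamma)$ fixes $\mathbf 1\mathbf 1^\top$ and does not increase the largest absolute entry. The scalar factors telescope and the errors are summable. So consecutive products of the $\mathcal T_h$ are uniformly bounded. With $a_h=\mu_h\sum_{i\le h}b_i/\mu_i\asymp h$, it follows that
$$\Theta_h=a_h\mathbf 1\mathbf 1^\top+O(1),\qquad\Theta_h^{\rm sk}=\frac{a_h}{1+\gamma}\mathbf 1\mathbf 1^\top+O(1),$$
where $\Theta_h^{\rm sk}$ refers to the second stage.

The stream forms $P_h$ and $Q_h$ are deterministic and evolve by the adjoints of the $\mathcal T_h$. They are therefore bounded, and
$$\mathbf 1^\top P_h\mathbf 1=\frac{\mu_\ell}{\mu_h}\mathbf 1^\top P\mathbf 1+O(\lambda^h),\qquad
\mathbf 1^\top Q_h\mathbf 1=\frac{\mu_L}{\mu_h}\mathbf 1^\top Q\mathbf 1+O(\lambda^h).$$
The second stage of unit $h$ thus contributes
$$d\,\big(1-(1+\gamma)^{-2}\big)\,a_h^2\,(\mathbf 1^\top P_h\mathbf 1)(\mathbf 1^\top Q_h\mathbf 1)+O(h)$$
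to (4). This has order $h^2$ for large $h$.

At the first stage, all matrices are block diagonal with respect to the stream and the appended coordinates. The stream block cancels in (4). What remains has the form $\mathbb E\operatorname{tr}(P'VQ'V)$, with positive semidefinite factors and $V=O(h)$. It lies between $0$ and $O(h^2)$. Summing gives $\bar s\asymp L^3$ for one input.

For a batch, the diagonal blocks of $\Theta$, $P$, and $Q$ belonging to individual inputs evolve separately. Positive semidefiniteness bounds the other blocks, so every summand is still $O(h^2)$.

For the lower bound, $s_\ell$ is linear in $\Omega$. It is nonnegative whenever $\Omega\succeq0$, being a limit of the normalized trace in (5). We may therefore keep only the label noise of the first sample and restrict to the event $x=x_1$. This is the one-input case. ∎

**Remark (pre-norm).** Assumption 1 of Wu et al. bounds the mean-square amplification of tangents uniformly in depth. The pre-norm version of our model violates it.

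Its stream variance is $O(h)$ at depth $h$, so the diagonal LayerNorm scaling $S$ satisfies $S^2\succeq(c/h)I$. By (3), a feedforward unit pulls $P$ back to $P+2S(G\circ P)S$, where $G\succeq0$ has unit diagonal. Thus a bound $P\succeq\rho I$ improves to $\rho(1+2c/h)I$. An attention unit adds a positive semidefinite term.

The product of these factors diverges with depth. By Appendix A, the pullback of $I$ gives the wide-limit amplification of the tangents of any fixed weight matrix, summed over its entries. Hence no depth-independent bound exists, and the conditional statement of Wu et al. does not apply to this model.
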